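\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cQ}{{\mathcal Q}}

\begin{document}

\title{The End-to-End Energy--Delay Trade-Off of Wake-Up Scheduling
in Lightly Loaded Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If every radio is active in at most a fraction $1/L$ of the slots, the
worst-case delay between two nodes $d$ hops apart is at least $\max\{d,L\}$.
Delay $d+O(L)$ is achievable on trees and grids. For arbitrary $N$-node
topologies, the guarantee known since 2005 is $O((d+L)\log N)$. We show that
the optimal factor in the worst case is $\Theta(\sqrt{\log N})$. The setting is
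a slotted, synchronized network without collisions or queueing, in which routes
are chosen together with the schedule.

More generally, fix $\delta>0$ and let
$\log^{\delta}N\le\alpha\le\log N/\log\log N$. The best guarantee of the form
$\alpha d+\beta L$ that holds for all topologies then has
$\beta=\Theta(\log N/\alpha)$. We also achieve $\alpha=1+\varepsilon$ with
$\beta=(\varepsilon^{-1}\log\log N)^{O(\log\log N)}$, and show that $\alpha=1$
forces $\beta=N^{\Omega(1)}$ on some networks. The constructions allow a
different energy budget at each node, and the additive term for a route then
depends only on its most constrained node.
\end{abstract}

\section{Introduction}

A battery-powered wireless node saves energy by keeping its radio off most of
the time. The price is latency, since a packet may wait at every relay for the
next node to wake up. If all nodes wake together once every $L$ slots, a route
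of $d$ hops takes up to $dL$ slots. Staggering the wake-up times along the route
reduces this to about $d+L$. However, a node lies on many routes, which call for
different staggerings, and it cannot afford to wake up for each of them.

De Pellegrini, Gomez, Miorandi and Chlamtac~\cite{source} formulated periodic
wake-up scheduling with an individual duty-cycle bound $1/L_i$ at each node, and
asked for the resulting trade-off between energy and delay. Their delay
constraints concern single links. They handle an end-to-end deadline by dividing
it among the nodes of a fixed route $R$, which requires the deadline to be at
least $|R|+\sum_{i\in R}L_i$. They leave a theory of end-to-end delay under duty
cycles as future work.

This paper addresses the following questions. {\em Given only the energy budgets,
what delay can one schedule guarantee to all pairs of nodes at once? Can the sum
of the $L_i$ along a route be replaced by their maximum, and at what cost?}

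We study guarantees of the form $\alpha|R|+\beta\max_{i\in R}L_i$ in
synchronized, lightly loaded networks where packets may leave the route $R$.
Our results are:
\begin{itemize}
\item schedules for every topology with $\alpha=\beta=O(\sqrt{\log N})$, and
more generally with $\alpha\beta=O(\log N)$ for
$\log^\delta N\le\alpha\le\log N/\log\log N$ and fixed $\delta>0$;
\item a matching lower bound $\alpha\beta=\Omega(\log N)$ for $\alpha,\beta\ge1$,
on certain bounded-degree networks with equal budgets;
\item schedules for every topology with $\alpha=1+\varepsilon$ and
$\beta=(\varepsilon^{-1}\log\log N)^{O(\log\log N)}$;
\item networks on which $\alpha=1$ requires $\beta=\Omega(N^{1/25})$, already at
duty cycle $1/8$.
\end{itemize}

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} gives the
model. Sec.~\ref{sec:char} states the trade-off and proves the main lower bound.
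The schedules are constructed in Sec.~\ref{sec:algos}, and
Sec.~\ref{sec:concl} lists open questions. Two proofs are in the Appendix.

\section{Related Work}\label{sec:related}

The closest work is by Lu, Sadagopan, Krishnamachari and Goel~\cite{lu}. For a
common duty cycle $1/L$, light traffic and several active slots per period, they
obtain delay $d+O(L)$ on trees and grids and $O((d+L)\log N)$ on arbitrary
graphs. We know of no later improvement of the general bound. Guha, Chau and
Basu~\cite{green} give latency-optimal green-wave schedules for lines, grids,
rings, tori and trees. Traffic to or from a sink is studied
in~\cite{kesh,kapchits}.

The trade-off found here has the same shape as one known for hopsets, which are
sets of shortcuts giving short paths with few edges. Ben-Levy and
Parter~\cite{blp} construct hopsets with about $N^{1+1/k}$ edges, stretch
$O(k^\delta)$ and $O_\delta(k^{1-\delta})$ hops. Neiman and Shabat~\cite{ns}
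prove that the product must be $\Omega(k)$. These results suggested our bounds,
but they limit the total number of shortcuts. A schedule instead pays at every
node that a shortcut passes through, while any number of routes may share an
active slot. As in~\cite{ns}, our lower bound uses large girth to exclude
detours.

For $\alpha=1+\varepsilon$ we borrow the separation into dense and sparse regions
used for hopsets and spanners~\cite{cohen,ep}. For $\alpha=1$ we use lines with
convex directions and subdivided edges, as in lower bounds for distance
preservers and additive spanners~\cite{ce,ab}.

Our clusters come from the random shifts of Miller, Peng and Xu~\cite{mpx}. The
number of such clusters that meet a ball is bounded in~\cite{mpvx,filtser}, and
Filtser~\cite{filtser} combines them with the local lemma. Kamma, Krauthgamer and
Nguyen~\cite{kkn} bound the number of clusters met by a path, for a different
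random partition, by a union bound over short segments. We need a failure
probability that is exponentially small in the number of segments, which
Lemma~\ref{lem:contend} provides.

\subsection*{Main contributions}
We replace the factor $\log N$ of~\cite{lu} by the optimal $\sqrt{\log N}$, under
the heterogeneous budgets of~\cite{source}. The main idea is to cluster the
network, keep one representative route for each pair of nearby clusters, and
schedule only the representatives. Few of them pass near any given node, so they
form an easier instance, and the costs of the two stages add.

\section{System Model}\label{sec:model}

\begin{table}[t]\caption{Main notation}
\centering
\begin{tabular}{|l|l|}
\hline
{\it Symbol} & {\it Meaning}\\
\hline
$N$ & number of nodes\\
$n_i$, $A_i$ & period and phase set of node $i$\\
$1/L_i$ & largest duty cycle allowed at node $i$\\
$d(u,v)$ & hop distance\\
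$D(u,v)$ & worst-case delay from $u$ to $v$\\
$|R|$ & number of links of route $R$\\
$L(R)$ & largest $L_i$ on route $R$\\
$T$, $F$ & length of a program, active slots per node\\
$\log$ & logarithm to base $2$\\
\hline
\end{tabular}
\end{table}

The network is an undirected graph $G$ with $N\ge4$ nodes, and time is slotted.
As in~\cite{source}, a schedule gives each node $i$ a period $n_i$ and a set of
phases $A_i\subseteq\{0,\dots,n_i-1\}$. The node is active in the slots
$A_i+n_i\Z$. Positive integers $L_i$ are given, and the energy constraints are
\begin{equation}\label{eq:energy}
n_i\ge L_i\,|A_i|\quad\text{for all } i.
\end{equation}

In one slot a packet either stays where it is, even at a sleeping node, or
crosses one link whose two ends are active. The {\em delay} $D(u,v)$ is the least
$\tau$ such that, for every $t$, a packet that is at $u$ after slot $t$ can be at
$v$ after slot $t+\tau$. Loops can be replaced by waiting, so we may assume that
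the packet follows a simple path.

A {\em route} is a simple path with at least one link, directed from its origin
to its destination. We put $L(R)=\max_{i\in R}L_i$.

\begin{defn}
A schedule is {\em $(\alpha,\beta)$-timely} if it satisfies (\ref{eq:energy})
and, for all $u,v$ and every route $R$ from $u$ to $v$,
\[
D(u,v)\le\alpha|R|+\beta L(R).
\]
\end{defn}

If all $L_i$ equal $L$, this says that $D(u,v)\le\alpha\,d(u,v)+\beta L$. In that
case every schedule obeying (\ref{eq:energy}) has $D(u,v)\ge\max\{d(u,v),L\}$ for
$u\ne v$, because $v$ must be active in every window of $D(u,v)$ slots.

\begin{prob}[{\tt END-TO-END WAKE-UP}]
Determine $\beta^*(N,\alpha)$, the infimum of those $\beta\ge1$ for which every
$N$-node network, with any budgets $L_i$, has an $(\alpha,\beta)$-timely schedule.
\end{prob}

\subsection{Key Assumptions}
\begin{itemize}
\item Nodes share a slot counter, and energy is proportional to the number of
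active slots.
\item Traffic is light, as in~\cite{lu}: collisions and queueing are ignored.
\item The topology is static and known to the scheduler.
\item The path of a packet may depend on its release time.
\end{itemize}

\section{Characterization of the Trade-Off}\label{sec:char}

The first two theorems are the main result.

\begin{thm}\label{thm:upper}
For every $\delta\in(0,1]$ there is a constant $C_\delta$ such that, for every
$N$-node network, all budgets $L_i$ and every $\alpha\ge\log^\delta N$, there is a
$(C_\delta\alpha,C_\delta\mu)$-timely schedule, where
\[
\mu=\frac{\log N}{\alpha}+\log\log N .
\]
\end{thm}

\begin{thm}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all sufficiently
large $N$. Let $\alpha\ge1$ and let $L$ be an integer with
$500\alpha\le L\le\sqrt N$. Then there is a connected $N$-node network, with
degrees at most $103$ and all $L_i=L$, on which every $(\alpha,\beta)$-timely
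schedule with $\beta\ge1$ has $\alpha\beta\ge c\log N$.
\end{thm}

\begin{cor}
Fix $\delta\in(0,1)$. For large $N$ and
$\log^\delta N\le\alpha\le\log N/\log\log N$,
\[
\beta^*(N,\alpha)=\Theta\!\left(\frac{\log N}{\alpha}\right).
\]
In particular, the best $\gamma$ for which all $N$-node networks have
$(\gamma,\gamma)$-timely schedules is $\Theta(\sqrt{\log N})$.
\end{cor}
\begin{IEEEproof}
Apply Thm.~\ref{thm:upper} with $\delta/2$ and $\alpha/C_{\delta/2}$ in place of
$\delta$ and $\alpha$, and Thm.~\ref{thm:lower} with $L=\lfloor\sqrt N\rfloor$.
\end{IEEEproof}

The next two theorems show that packets on long routes can travel at almost full
speed, but that exactly full speed costs a polynomial additive term.

\begin{thm}\label{thm:near}
Let $0<\varepsilon\le1$ and $J=\lceil\log_{3/2}(2\log N)\rceil$. Every $N$-node
network, with any budgets $L_i$, has a
$(1+\varepsilon,(CJ/\varepsilon)^{J+3})$-timely schedule, where $C$ is an absolute
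constant.
\end{thm}

\begin{thm}\label{thm:add}
For infinitely many $N$ there is an $N$-node network with all $L_i=8$ on which
every $(1,\beta)$-timely schedule has $\beta=\Omega(N^{1/25})$.
\end{thm}

Thms.~\ref{thm:upper} and~\ref{thm:near} are proved in Sec.~\ref{sec:algos}, and
Thm.~\ref{thm:add} in the Appendix.

\subsection{The Lower Bound}

We use the following case of the construction of Ramanujan graphs.

\begin{thm}[Lubotzky, Phillips and Sarnak~\cite{lps}]\label{thm:lps}
For every sufficiently large prime $p\equiv1\pmod4$ there is a connected
$102$-regular graph $H$ on $n\le p^3$ vertices, with girth at least
$2\log_{101}p$, whose second largest adjacency eigenvalue is at most
$2\sqrt{101}$.
\end{thm}

On such a graph, $f$ active slots per node cannot support all walks of length
$250f$.

\begin{lem}\label{lem:walk}
Let $H$ be as in Thm.~\ref{thm:lps}, let $f\ge1$ be an integer and put $h=250f$.
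Let $V_1,\dots,V_\tau$ be vertex sets with $\sum_t|V_t|\le fn$. Then $H$ has a
non-backtracking walk $x_1,\dots,x_h$ for which there are no $t_1<\dots<t_h$ with
$x_i\in V_{t_i}$ for all $i$.
\end{lem}
\begin{IEEEproof}
Let $\mathbf A$ be the adjacency matrix. For a set $X$ of at most $n/25$ vertices,
let $\mathbf A_X$ be obtained by zeroing the rows and columns outside $X$. A unit
vector $z$ supported on $X$ satisfies
\[
z^{\top}\mathbf Az\le102\,\frac{|X|}{n}+2\sqrt{101}<25 .
\]
Since $\mathbf A_X$ is symmetric with nonnegative entries, $\|\mathbf A_X\|\le25$.

Mark slot $t$ if $\lfloor\frac{25}{n}\sum_{t'\le t}|V_{t'}|\rfloor$ increases at
$t$. At most $25f$ slots are marked. Divide time into blocks, each of which is a
single marked slot or a maximal run of unmarked slots. There are $b\le50f+1$
blocks, and the union of the $V_t$ over a run has at most $n/25$ vertices.

We count the walks $x_1,\dots,x_h$ for which suitable times exist. The map sending
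$i$ to the block of $t_i$ is nondecreasing, so there are at most $2^{h+b-1}$
choices for it. Fix one. If $i$ and $i+1$ are sent to the same block, that block
is a run, because $t_i<t_{i+1}$. This step is counted by $\mathbf A_X$, where $X$
is the union of the $V_t$ over the run. The other steps, at most $b-1$ of them,
are counted by $\mathbf A$, which has norm $102$. Multiplying these matrices
between two all-ones vectors and summing over the maps, we get at most
\[
2^{h+b-1}\,n\,25^{h-1}(102/25)^{b-1}\le n\,50^{h-1}9^{b}
\]
walks. As $h-1\ge4b$, this is at most $n\,100^{h-1}$. But $H$ has at least
$n\,101^{h-1}$ non-backtracking walks with $h$ vertices.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:lower}]
By the prime number theorem for arithmetic progressions, there is a prime
$p\equiv1\pmod 4$ between $N^{1/9}/2$ and $N^{1/9}$. The corresponding graph $H$
has $n\le N^{1/3}$ vertices and girth $g=\Omega(\log N)$. Replace each edge by a
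path of
\[
\lambda=\lfloor L/(500\alpha)\rfloor\ge L/(1000\alpha)
\]
links. This gives at most $51n\lambda\le N$ nodes. Attach a pendant path to reach
exactly $N$ nodes. The network has girth $g\lambda$.

Take an $(\alpha,\beta)$-timely schedule. Rounding $\beta$ up to an integer loses
at most a factor $2$. Suppose, for a contradiction, that $g>4000\alpha\beta$. Put
$\tau=2\beta L$, $f=2\beta$ and $h=500\beta$.

By (\ref{eq:energy}) and averaging over a common period, there is a window of
$\tau$ slots in which the vertices of $H$ are active at most $n\tau/L=fn$ times in
total. Apply Lemma~\ref{lem:walk} to the sets of active vertices in this window.
Extend the resulting walk by a neighbor $x_0\ne x_2$ of $x_1$. Since $h<g$, the
extended walk is a simple path. It gives a route $R$ from $x_0$ to $x_h$ with
$|R|=h\lambda\le\beta L/\alpha$.

Hence $D(x_0,x_h)\le\tau$, and a packet can travel from $x_0$ to $x_h$ within the
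window, along a simple path of at most $\tau$ links. If this path differed from
$R$, the network would contain a cycle of length at most
$2\tau\le4000\alpha\beta\lambda<g\lambda$. So the packet follows $R$. It enters
$x_1,\dots,x_h$ in increasing slots in which they are active, contrary to the
choice of the walk.
\end{IEEEproof}

\begin{rem}
The proof uses only that the receiver is active. It therefore also applies when a
sender may wake up on demand at no cost.
\end{rem}

\begin{rem}
Rerouting is essential for the upper bounds. On $H$ itself, with all $L_i=L$ and
$250f<g$, Lemma~\ref{lem:walk} gives a route of $250f$ links that cannot be
followed within some window of $fL$ slots. On that route, the hop-by-hop estimate
$\sum_{i\in R}L_i$ is correct up to a constant factor.
\end{rem}

\section{Algorithms Design}\label{sec:algos}

We build schedules from finite pieces. A {\em $(T,F)$-program} gives each node at
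most $F$ active slots in $\{1,\dots,T\}$. It {\em serves} a route if a packet that
is at the origin before slot $1$ can be at the destination after slot $T$, by any
path. Programs can be concatenated, superimposed or padded with idle slots, and
they keep serving the routes they served.

\begin{lem}\label{lem:repeat}
Suppose that for every graph with at most $N$ nodes and every integer $k\ge1$
there are an integer $\ell\ge1$ and a $(T,F)$-program that serves all routes of
length at most $\ell$, with
\[
kF\le T\le\min\{\alpha\ell,\beta k\}.
\]
Then every $N$-node network, with any budgets, has an $(\alpha,8\beta)$-timely
schedule.
\end{lem}
\begin{IEEEproof}
For $0\le j\le\lceil\log\max_iL_i\rceil$, let $G_j$ be the subgraph induced by the
nodes with $L_i\le2^j$. Repeat the program for $G_j$ and $k=2^{j+1}$ with period
$T$, and superimpose these schedules over all $j$. The duty cycle of node $i$ is
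at most $\sum_{j:\,2^j\ge L_i}2^{-j-1}\le1/L_i$.

A route $R$ lies in some $G_j$ with $k=2^{j+1}<4L(R)$. Cut it into
$\lceil|R|/\ell\rceil$ routes of length at most $\ell$. A packet waits for the next
run of the program and then uses one run for each of them. This takes at most
$T(|R|/\ell+2)\le\alpha|R|+8\beta L(R)$ slots.
\end{IEEEproof}

A {\em cluster of radius $r$} is the node set of a rooted subtree of the network
of depth at most $r$. Given disjoint clusters of radius $r$, their {\em sweep}
activates each node of depth $k$ in those of the slots
\[
r-k,\quad r-k+1,\quad r+k,\quad r+k+1
\]
that lie in $\{1,\dots,2r\}$. A packet can move from depth $k$ to depth $k-1$ in
slot $r-k+1$, and from depth $k-1$ to depth $k$ in slot $r+k$. So the sweep is a
$(2r,4)$-program that connects any two nodes of the same cluster.

\begin{defn}
A finite family of routes, possibly with repetitions, is {\em $(\ell,K)$-sparse}
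if each member has length at most $\ell$ and at most $K$ members have their origin
in any one ball of radius $10\ell$.
\end{defn}

Below, $\ell$, $\ell'$ and $m$ are positive integers.

\subsection{Clustering Along Routes}

Let $Z$ be a finite, nonempty ordered set of {\em centers}, and let $w>0$ and
$0<q<1$. Draw independent variables $X_c$, $c\in Z$, with
$\Pr[X_c=x]=(1-q)q^x$ for $x=0,1,\dots$. The {\em score} of $c$ at node $v$ is
\[
g_c(v)=wX_c-d(c,v).
\]
Put $M(v)=\max_{c\in Z}g_c(v)$. The first center attaining the maximum {\em wins}
at $v$.

\begin{lem}\label{lem:contend}
Let $Y$ be a set of nodes at finite distance from all centers. Call $c\in Z$ a
{\em contender} if $g_c(y)>M(y)-w$ for some $y\in Y$. The number $W$ of contenders
satisfies
\[
\mathbb E\big[(1+q)^W\big]\le(1+1/q)^{|Y|}.
\]
\end{lem}
\begin{IEEEproof}
For an outcome $x=(x_c)_{c\in Z}$, let $I$ be the set of centers that win at some
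node of $Y$. They are contenders, and $|I|\le|Y|$. For each set $S$ of contenders
outside $I$, let $x'$ be the outcome obtained by adding $1$ to the coordinates in
$I\cup S$.

We claim that $x'$ determines $(x,S)$. At each $y\in Y$ the winner gains $w$ and
no center gains more, so the winner is unchanged. Thus $x'$ determines $I$ and the
old maxima $M(y)$. A center in $S$ has a new score above the old $M(y)$ for some
$y\in Y$, and a center outside $I\cup S$ does not. This determines $S$, and hence
$x$.

The outcomes $x'$ are therefore distinct, and $\Pr[x']=q^{|I|+|S|}\Pr[x]$. Summing
over all pairs $(x,S)$ gives
\begin{align*}
1&\ge\mathbb E\big[q^{|I|}(1+q)^{W-|I|}\big]\\
 &\ge\Big(\frac{q}{1+q}\Big)^{|Y|}\,\mathbb E\big[(1+q)^W\big],
\end{align*}
as required.
\end{IEEEproof}

We also use the Lov\'asz local lemma (see~\cite{mt}). Consider finitely many
events, each determined by a subset of a collection of independent variables.
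Suppose that each has probability at most $\pi$ and shares variables with fewer
than $K$ of the others. If $e\pi K\le1$, then with positive probability none of
them occurs.

\begin{lem}\label{lem:cluster}
Let $\cR$ be $(\ell,2^m)$-sparse and let $0\le\rho\le\ell$. There are disjoint
clusters of radius $2\ell$ that cover all routes of $\cR$ and such that, for each
$R\in\cR$, at most
\[
168\,m\,2^{20m\rho/\ell}
\]
clusters contain a node within distance $\rho$ of $R$.
\end{lem}
\begin{IEEEproof}
Put $a=\max\{1,\lceil20m\rho/\ell\rceil\}$ and increase $\rho$ to
$a\ell/(20m)\le\ell$. It suffices to prove the bound $84m2^a$. Let $Z$ be the set
of origins, and draw scores with $q=2^{-a}$ and $w=5\rho$.

For $R\in\cR$, let $Y_R$ consist of every $(\lfloor\rho\rfloor+1)$-th node of $R$,
starting with the origin. Each node of $R$ is within distance $\rho$ of $Y_R$, and
$|Y_R|\le2\ell/\rho=40m/a$. Let $Z_R$ be the set of centers within distance
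$4\ell$ of the origin of $R$, and let $W_R$ be the number of contenders for $Z_R$
and $Y_R$. By Lemma~\ref{lem:contend},
\[
\mathbb E[(1+q)^{W_R}]\le2^{(a+1)40m/a}\le2^{80m}.
\]
Since $(1+q)^{1/q}\ge2$, Markov's inequality gives
\[
\Pr[W_R>84m2^a]\le2^{-4m}.
\]
Also, $\Pr[wX_c>\ell]\le q^{\ell/w}=2^{-4m}$ for each center $c$.

Call $R$ {\em bad} if $W_R>84m2^a$ or if its origin $c$ has $wX_c>\ell$. This event
has probability at most $2^{1-4m}$ and depends only on the variables in $Z_R$. Two
such events share a variable only if the origins are within distance $8\ell$, so
each shares variables with fewer than $2^m$ others. As $e\,2^{1-3m}<1$, we can fix
an outcome in which no route is bad.

Let $C_c$ be the set of nodes within distance $2\ell$ of $c$ at which $c$ wins
among all centers of $Z$. These sets are disjoint. A step from $v\in C_c$ along a
shortest path to $c$ raises the score of $c$ by $1$ and raises no score by more,
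so it stays in $C_c$. Thus each nonempty $C_c$ is a cluster of radius $2\ell$.

At a node $v$ of a route $R$, the origin of $R$ has score at least $-\ell$. The
winner $c$ therefore has $d(c,v)\le wX_c+\ell\le2\ell$, and $v$ is covered.

Finally, suppose that $v\in C_c$ is within distance $\rho$ of $R$. Then $c$ is
within $2\ell+\rho+\ell$ of the origin of $R$, so $c\in Z_R$. Choose $y\in Y_R$
with $d(v,y)\le2\rho$. For every $c'\in Z_R$,
\[
g_c(y)\ge g_c(v)-2\rho\ge g_{c'}(v)-2\rho\ge g_{c'}(y)-4\rho .
\]
Since $4\rho<w$, the center $c$ is counted by $W_R$.
\end{IEEEproof}

\subsection{{\tt SPARSE WAKE-UP} Algorithm}

Routes that join the same two clusters are interchangeable, at the cost of two
sweeps.

\begin{lem}\label{lem:rep}
Let $\cQ$ be a family of routes of length at most $\ell'$, covered by disjoint
clusters of radius $r$. Suppose that at most $B$ clusters meet the ball of radius
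$21\ell'$ around the origin of any member. Form $\cQ'$ by keeping one member for
each ordered pair of clusters that contain the origin and the destination of some
member. Then:
\begin{enumerate}
\item[i.] $\cQ'$ is $(\ell',B^2)$-sparse;
\item[ii.] if a $(T,F)$-program serves $\cQ'$, then a $(T+4r,F+8)$-program serves
$\cQ$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
i. Suppose that a ball of radius $10\ell'$ contains the origin $y$ of a member.
Every member that starts in this ball has both ends within distance $21\ell'$ of
$y$. So at most $B^2$ pairs of clusters occur.

ii. Run a sweep, the given program, and another sweep. The first sweep takes a
packet to the origin of its representative. The second takes it from the
destination of the representative to its own destination.
\end{IEEEproof}

Alg.~\ref{alg:sparse} applies this step recursively.

\begin{algorithm}[t]
\caption{{\tt SPARSE WAKE-UP}$(\cR,\ell,m,j)$}\label{alg:sparse}
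\begin{algorithmic}[1]
\REQUIRE $\cR$ is $(\ell,2^m)$-sparse and $j\ge1$
\IF{$j=1$}
\STATE cluster $\cR$ by Lemma~\ref{lem:cluster} with $\rho=0$
\RETURN $168m$ copies of (sweep, one slot with all nodes active)
\ENDIF
\STATE $s\leftarrow42\lceil m^{1/j}\rceil$, \ $\ell'\leftarrow\lceil\ell/s\rceil$,
\ $m'\leftarrow\lceil60m^{1-1/j}\rceil$
\IF{$\ell\le s$}
\RETURN $\ell$ slots with all nodes active
\ENDIF
\STATE cut each route into at most $s$ pieces of length at most $\ell'$
\STATE cluster $\cR$ by Lemma~\ref{lem:cluster} with $\rho=21\ell'$
\STATE $\cQ'\leftarrow$ representatives of the pieces (Lemma~\ref{lem:rep})
\STATE $\Pi\leftarrow$ {\tt SPARSE WAKE-UP}$(\cQ',\ell',m',j-1)$
\RETURN $s$ copies of (sweep, $\Pi$, sweep)
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:sparse}
Alg.~\ref{alg:sparse} returns a $(T,F)$-program serving $\cR$ with
$T=O(m^{1/j}\ell)$ and $F=O(m)$. The constants depend only on $j$.
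\end{lem}
\begin{IEEEproof}
Let $j=1$. A route meets at most $168m$ clusters. In each round the sweep takes
the packet to the last node of its route that lies in its current cluster. Unless
this is the destination, the extra slot takes it across the next link. The packet
never returns to a cluster, so $168m$ rounds suffice. Each round is a
$(4\ell+1,5)$-program.

Let $j\ge2$. If $\ell\le s$, then $T=F=\ell$ and $s=O(m)$, so we are done.
Otherwise $\ell'\le2\ell/s$ and hence $\rho\le\ell/m^{1/j}$. By
Lemma~\ref{lem:cluster}, the pieces satisfy the hypothesis of Lemma~\ref{lem:rep}
with
\[
r=2\ell,\qquad B=168\,m\,2^{20m^{1-1/j}}.
\]
Since $\log m\le2\sqrt m\le2m^{1-1/j}$, we have $B^2\le2^{m'}$, and the recursive
call is valid. By induction, $\Pi$ has length
\[
O\big((m')^{1/(j-1)}\ell'\big)=O(m^{1/j}\ell')=O(\ell)
\]
and $O(m^{1-1/j})$ active slots per node. The same bounds hold after the two sweeps
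are added, and the result serves all pieces. Its $s=O(m^{1/j})$ copies serve $\cR$
within the stated bounds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:upper}]
We may round $\alpha$ up to an integer. Fix a graph with at most $N$ nodes and an
integer $\ell\ge1$. Let $\cR$ contain one shortest route for each ordered pair of
distinct nodes at distance at most $\ell$. A program serving $\cR$ serves all
routes of length at most $\ell$.

With $m=\lceil2\log N\rceil$, the family $\cR$ has at most $2^m$ members, so it is
$(21\alpha\ell,2^m)$-sparse. Apply Lemma~\ref{lem:cluster} with length parameter
$21\alpha\ell$ and $\rho=21\ell$. Then apply Lemma~\ref{lem:rep} with $\ell'=\ell$,
$r=42\alpha\ell$ and $B=168m2^{20m/\alpha}$. The representatives are
$(\ell,2^{m'})$-sparse, where
\[
m'=\lceil2\log B\rceil=O(\mu)=O(\log N).
\]
Serve them by Lemma~\ref{lem:sparse} with $j=\lceil1/\delta\rceil$, for which
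$(m')^{1/j}=O(\alpha)$. Adding the two sweeps, we obtain a
$(C\alpha\ell,C\mu)$-program serving $\cR$, where $C$ is an integer depending only
on $\delta$.

Now let $k\ge1$ be given. If $k>\alpha$, choose
$\ell=\lceil\mu k/\alpha\rceil\le2\mu k/\alpha$, using $\mu\ge1$. Then
\[
kF\le C\mu k\le T=C\alpha\ell\le2C\mu k .
\]
If $k\le\alpha$, choose instead $\ell=1$ and the $(k,1)$-program in which all nodes
are active in the first slot. In both cases the hypothesis of
Lemma~\ref{lem:repeat} holds with parameters $C\alpha$ and $2C\mu$.
\end{IEEEproof}

\begin{rem}
The only nonconstructive step is the local lemma, which can be replaced by the
resampling algorithm of Moser and Tardos~\cite{mt}. For fixed $\delta$, the
programs that make up the schedule are then computed in expected time polynomial
in $N$ and $\max_iL_i$.
\end{rem}

\subsection{{\tt NEAR-ADDITIVE WAKE-UP} Algorithm}

In Alg.~\ref{alg:sparse} a sweep lasts longer than the routes it helps to serve.
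To approach full speed we use small clusters, and place them only where many
routes meet. The following lemma is proved in the Appendix.

\begin{lem}\label{lem:thin}
Let $s\ge9$ be an integer, put $\bar s=s+164$, and let $\cR$ be
$(s\ell',K)$-sparse. There is an $(\ell',2sK^{2/3})$-sparse family $\cR'$ such
that, if a $(T,F)$-program with $T\ge\ell'$ serves $\cR'$, then an
$(\bar sT,\bar s(F+4))$-program serves $\cR$.
\end{lem}

The algorithm applies the lemma $J$ times and then gives each remaining route its
own staggered wake-up times.

\begin{IEEEproof}[Proof of Thm.~\ref{thm:near}]
Fix a graph with at most $N$ nodes and an integer $k\ge1$. Put
\[
s=\lceil328J/\varepsilon\rceil,\qquad\ell_0=33s^3k,\qquad\ell=s^J\ell_0 .
\]
One shortest route for each ordered pair of distinct nodes at distance at most
$\ell$ gives an $(\ell,N^2)$-sparse family. By induction, $i$ applications of
Lemma~\ref{lem:thin} give an $(s^{J-i}\ell_0,K_i)$-sparse family with
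\[
K_i=8s^3(N^2)^{(2/3)^i}.
\]
In particular $K_J\le16s^3$, so each node lies on at most $16s^3$ routes of the
last family. For each of these routes and each $t$, activate the ends of its
$t$-th link in slot $t$. This is an $(\ell_0,32s^3)$-program that serves the last
family.

Now go back through the $J$ levels. Each level multiplies $T$ by $\bar s\ge s$, so
the condition $T\ge\ell'$ always holds. It multiplies $F+8$ by at most $\bar s$. We
obtain a program serving all routes of length at most $\ell$, with
\[
T=\bar s^J\ell_0=33s^3\bar s^Jk,\qquad F\le33s^3\bar s^J=T/k .
\]
Moreover, $T/\ell=(1+164/s)^J\le e^{\varepsilon/2}\le1+\varepsilon$.
Lemma~\ref{lem:repeat} gives a $(1+\varepsilon,264s^3\bar s^J)$-timely schedule,
and $\bar s=O(J/\varepsilon)$.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

In a synchronized, lightly loaded network with free routing, duty cycling costs a
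factor $\Theta(\sqrt{\log N})$ over the benchmark $d+L$ in the worst case. The
product law $\alpha\beta=\Theta(\log N)$ holds for
$\log^\delta N\le\alpha\le\log N/\log\log N$, and unequal budgets change only the
constants.

The two ends of this range remain open. We do not know whether $\alpha=O(1)$ is
compatible with $\beta=O(\log N)$, or $\beta=O(1)$ with $\alpha=O(\log N)$. Our
lower-bound networks are not geometric, so they do not exclude better bounds for
special deployments. Finally, our constructions are centralized. It would be
useful to compute such schedules with a number of messages linear in the number of
links, the goal set in~\cite{source}, and to account for interference.

\appendix

\subsection{Proof of Lemma~\ref{lem:thin}}

\begin{IEEEproof}
{\em Construction.} Cut each route into at most $s$ pieces of length at most
$\ell'$. Pieces of different routes are counted separately. A piece is {\em heavy}
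if more than $sK^{2/3}$ pieces start within distance $20\ell'$ of its origin, and
{\em light} otherwise.

Let $Z$ be a maximal set of origins of heavy pieces with pairwise distances greater
than $40\ell'$. Assign each node within distance $41\ell'$ of $Z$ to its nearest
member of $Z$, breaking ties by a fixed order. This gives disjoint clusters of
radius $41\ell'$, rooted in $Z$, that cover all heavy pieces.

If a route has a heavy piece, its {\em core} runs from the start of its first heavy
piece to the end of its last one. For each ordered pair of clusters that contain
the two ends of some core, retain one such core with the fewest pieces. Let $\cR'$
consist of all light pieces and all pieces of retained cores.

{\em Sparsity.} Fix a ball of radius $10\ell'$ with center $v$. If a light piece
starts in it, the ball lies within distance $20\ell'$ of that origin. So at most
$sK^{2/3}$ light pieces start in the ball.

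If a piece of a retained core starts in the ball, the roots of the two end clusters
of that core are within distance $(s+51)\ell'$ of $v$. The balls of radius
$20\ell'$ around the roots within this distance are disjoint, and more than
$sK^{2/3}$ pieces start in each. These pieces belong to routes that start within
distance $(2s+71)\ell'\le10s\ell'$ of $v$, so there are at most $sK$ of them. Hence
there are at most $K^{1/3}$ such roots. They account for at most $K^{2/3}$ retained
cores, with at most $sK^{2/3}$ pieces. Thus $\cR'$ is $(\ell',2sK^{2/3})$-sparse.

{\em Program.} Take $\bar s$ consecutive blocks of $T$ slots. At the start of each
block, launch both the given program and a sweep, and discard any slots after the
last block. Each node is active at most $\bar s(F+4)$ times. A sweep lasts
$82\ell'$ slots, so it ends within $82$ blocks.

A packet uses one block per light piece until it reaches its destination or its
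core. In the second case it takes a sweep to the start of the retained core for
the same pair of clusters, and uses one block for each piece of that core. It then
takes a sweep to the end of its own core and finishes along light pieces. The
retained core has no more pieces than its own, so $s+164$ blocks suffice.
\end{IEEEproof}

\subsection{Proof of Thm.~\ref{thm:add}}

\begin{IEEEproof}
{\em The network.} Let $h\ge2$ be even and put
\[
\tau=2h^3,\qquad\Delta=4h^4,\qquad Q=h\Delta^2+1 .
\]
The {\em junctions} are the pairs $(i,x)$ with $0\le i\le h$ and
$x\in(\Z/Q\Z)^2$. For $i<h$ and $1\le a\le\Delta$, join $(i,x)$ to
$(i+1,x+(a,a^2))$ by an edge with label $a$. A {\em line} is a path of $h$ edges
with equal labels from layer $0$ to layer $h$. There are $Q^2\Delta$ lines, and they
are edge-disjoint.

A line with label $a$ is the only path of $h$ edges between its ends. Indeed, the
labels $a_i$ of any such path satisfy $\sum a_i=ha$ and $\sum a_i^2=ha^2$ modulo
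$Q$, and hence over $\Z$. This gives $\sum(a_i-a)^2=0$. By parity, every other path
between the ends has at least $h+2$ edges.

Replace each edge by a path whose length is drawn independently and uniformly from
$\{h^2+1,\dots,h^2+h\}$. The network has $N=O(h^3Q^2\Delta)=O(h^{25})$ nodes.

{\em Choice of the lengths.} A {\em pattern} gives each junction a set of active
slots in $\{1,\dots,\tau\}$. Fix a pattern and a line with junctions
$x_0,\dots,x_h$. Let $\lambda_1,\dots,\lambda_h$ be its random edge lengths, and
put $\Lambda_i=\lambda_1+\dots+\lambda_i$ with $\Lambda_0=0$. Set $t_0=0$, and let
$t_i$ be the first active slot of $x_i$ that is at least $t_{i-1}+\lambda_i$, or
$\infty$ if there is none. The line is {\em fast} if $t_h\le\Lambda_h+h/2$.

Let $\nu_i$ be the number of active slots of $x_i$ in the interval
\[
I_i=(\Lambda_{i-1}+h^2,\ \Lambda_{i-1}+h^2+2h]\subseteq(0,\tau].
\]
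The {\em load} of the line is $\frac1h\sum_{i=1}^h\mathbb E[\nu_i]$. The pattern is
{\em frugal} if the average load over all lines is at most $h/4$. This depends only
on the pattern, and not on the lengths actually drawn.

Call step $i$ {\em prompt} if $t_{i-1}\le\Lambda_{i-1}+h/2$ and
$t_i=t_{i-1}+\lambda_i$. Condition on $\lambda_1,\dots,\lambda_{i-1}$. If the first
requirement holds, then $t_{i-1}+\lambda_i$ is uniform on $h$ slots of $I_i$. So
the step is prompt with probability at most $\nu_i/h$, and the expected number of
prompt steps is at most the load.

On a fast line the integers $t_i-\Lambda_i$ are nondecreasing, start at $0$ and end
at most at $h/2$. Such a line therefore has at least $h/2$ prompt steps. By
Markov's inequality, for a frugal pattern the average over lines of the probability
of being fast is at most $1/2$. Different lines are independent, so by the
inequality of arithmetic and geometric means all lines are fast with probability at
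most $2^{-Q^2\Delta}$. There are $2^{(h+1)Q^2\tau}<2^{Q^2\Delta}$ patterns. We can
thus fix the lengths so that every frugal pattern has a line that is not fast.

{\em The delay.} Take a $(1,\beta)$-timely schedule for this network with all
$L_i=8$, and suppose that $\beta\le h/16$. Each window of $\tau$ slots defines a
pattern. Averaged over the windows in a common period, the load of each line is at
most $2h/8$. So some window has a frugal pattern, and some line is not fast for it.

Release a packet at the first junction of this line at the start of the window. It
can reach the last junction within
\[
\Lambda_h+8\beta\le\Lambda_h+h/2<(h+2)h^2\le\tau
\]
slots. Its simple path thus uses fewer than $h+2$ edges and must be the line
itself. By induction, the packet enters $x_i$ no earlier than slot $t_i$. Hence
$t_h\le\Lambda_h+h/2$, a contradiction. It follows that
$\beta>h/16=\Omega(N^{1/25})$.
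\end{IEEEproof}

\end{document}
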